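# Attaining the Optimal Gaussian Diffusion Acceleration from Spectral Bounds Alone

Claude

*Autonomous unpublished manuscript*

**Abstract** A skew-symmetric perturbation of the drift can accelerate a Gaussian diffusion in $\mathbb R^n$ without changing its equilibrium. The best possible decay rate is the mean eigenvalue of the inverse covariance matrix, and the known perturbations that attain it are computed from that matrix. This paper shows that an interval $[m,\kappa m]$ containing the eigenvalues is all that must be known, provided the perturbation may depend on time. We construct one bounded, piecewise constant perturbation that attains the optimal rate exactly for every Gaussian equilibrium in this class. It does so at every strength $\alpha\ge\Lambda=(n\kappa)^p$, where $p$ is an absolute constant, with a multiplicative constant at most $e^{\Lambda/\alpha}$. For $n\ge3$, every periodic perturbation misses the optimal rate for almost every covariance. For $n\ge 3$ and $\kappa>1$, lower bounds show that the order $1/\alpha$ in the exponent is sharp, and that the strength needed for a given multiplicative constant grows at least like $n$ and like $\sqrt\kappa$.

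**Keywords** Diffusion acceleration · Convergence to equilibrium · Ornstein-Uhlenbeck process · Universal perturbation · Ensemble control · Recursive construction

## 1 Introduction

### 1.1 Motivation

A diffusion with a prescribed equilibrium produces approximate samples from nothing more than the gradient of the log-density. Its usefulness depends on how soon it forgets its starting point. Non-reversible drifts that preserve the equilibrium are known to help [9,10], and for Gaussian equilibria the largest gain available from linear drifts has been determined.

The drifts that realize this gain, however, are built from a decomposition of the covariance matrix. With such a decomposition in hand, one could sample directly. It is therefore natural to ask how much has to be known about the equilibrium in order to accelerate optimally.

### 1.2 Principle of acceleration

Let $\pi$ have density proportional to $e^{-U}$ on $\mathbb R^n$, and let $W$ be a standard Brownian motion. For a skew-symmetric matrix $S$, the field $e^{-U}S\nabla U$ is divergence-free. Barring explosion, $\pi$ is thus invariant for

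$$dX(t)=-(I+S(t))\nabla U(X(t))\,dt+\sqrt2\,dW(t), \tag{1}$$

where $S(t)$ is any measurable, locally bounded, skew-symmetric function of time. We call $\sup_t\|S(t)\|$ the *strength* of the perturbation. Throughout, $\|\cdot\|$ denotes the spectral norm of a matrix.

When $S$ varies in time, the spectral gap must be replaced by another criterion. We use

$$\varrho(s,t):=\sup_{\|f\|_{L^2(\pi)}\le1}\|P_{s,t}f-\pi(f)\|_{L^2(\pi)},\qquad (P_{s,t}f)(x):=E[f(X(t))\mid X(s)=x].$$

This quantity records both the exponential rate and the multiplicative constant in front of it.

### 1.3 Preliminaries for Gaussian case

Let $U(x)=\frac12\langle -Dx,x\rangle$, with $D$ symmetric and negative definite. Then (1) becomes

$$dX(t)=(I+S(t))DX(t)\,dt+\sqrt2\,dW(t). \tag{2}$$

We write $\varrho_D$ for the criterion above and put

$$\gamma:=\frac{\operatorname{trace}(D)}{n}<0.$$

The following reduction to a matrix problem is known; see [3, Theorem 2.8]. We include the short proof.

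**Lemma 1** *Write $-D=C^\top C$ with $C\in\mathbb R^{n\times n}$, and let $\Phi(t,s)$ be the propagator of*

$$\dot y=-C(I+S(t))C^\top y. \tag{3}$$

*Then $e^{\gamma(t-s)}\le\varrho_D(s,t)=\|\Phi(t,s)\|\le1$ for $0\le s\le t$.*

*Proof* In the variable $Y=CX$ the equilibrium is the standard Gaussian. Given $Y(s)=y$, the vector $Y(t)$ is Gaussian with mean $\Phi y$ and covariance $I-\Phi\Phi^\top$, as one checks by differentiating in $t$. In particular $\|\Phi\|\le1$.

It follows that $P_{s,t}$ maps $\exp(\langle\xi,y\rangle-|\xi|^2/2)$ to the same function with $\xi$ replaced by $\Phi^\top\xi$. Hence it acts on the $k$-th Hermite chaos as the $k$-th symmetric tensor power of $\Phi^\top$, whose norm is $\|\Phi\|^k$. The supremum over $k\ge1$ is $\|\Phi\|$. The lower bound follows from $\det\Phi=e^{n\gamma(t-s)}$. □

Thus no perturbation, constant or not, improves on the exponent $\gamma$, which is called the *optimal rate*. It was identified by Hwang, Hwang-Ma and Sheu [9]. Lelièvre, Nier and Pavliotis [13] constructed a constant $S$ that attains it.

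Wu, Hwang and Chu [16] posed two problems. The first asks for a perturbation independent of $D$ that approaches the optimal rate as its strength tends to infinity. The second asks for a perturbation depending on $D$ that attains the rate. For the first, they found skew-symmetric matrices $K$ such that the real parts of the eigenvalues of $D-\alpha K$ tend to $\gamma$ as $\alpha\to\infty$, for every diagonal $D$ [16, Theorems 1 and 2]. For the second, they gave a divide-and-conquer algorithm [16, Theorem 5]. Note that using $K$ in (2) requires the eigenvectors of $D$ and the substitution $S=(-D)^{-1/2}K(-D)^{-1/2}$, so the resulting $S$ still depends on $D$.

Later work has refined the solution of the second problem. Guillin and Monmarché [8] optimized over the diffusion matrix as well. In that setting, Arnold and Signorello [3] brought the multiplicative constant arbitrarily close to $1$. Zhu, Marzouk, Spiliopoulos and Zhang [17] determined the optimal perturbations of least weighted Frobenius norm. Louis, Pavliotis and Vilmart [15] designed Stratonovich perturbations from the spectral data of $D$. All of these constructions take $D$ as their input.

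Universal perturbations appear in the theory of stabilization by noise and by rotation [2,7]. There, skew-symmetric terms are added to a linear system so that its top Lyapunov exponent approaches the normalized trace in the limit of high intensity or gain.

### 1.4 Outline of the present paper

To our knowledge, universality and exact attainment have so far been achieved only separately. We ask for both. For $m>0$ and $\kappa\ge1$, let $\mathcal D(m,\kappa)$ be the set of symmetric $n\times n$ matrices with spectrum in $[-\kappa m,-m]$.

**Problem A.** Find one bounded skew-symmetric function $S(t)$ and a constant $c$ such that

$$\varrho_D(s,t)\le c\,e^{\gamma(t-s)}\qquad\text{for all }D\in\mathcal D(m,\kappa)\text{ and all }0\le s\le t. \tag{4}$$

**Problem B.** Determine whether such a function can be constant or periodic, and how strong it has to be.

Our main result, Theorem 2, solves Problem A for all $n\ge2$, $m>0$ and $\kappa\ge1$. The solution has the form $S(t)=\alpha\Sigma(\alpha mt)$, where $\Sigma$ depends only on $n$ and $\kappa$ and has two nonzero entries at each time. It satisfies (4) with $c=e^{\Lambda/\alpha}$ for every $\alpha\ge\Lambda=(n\kappa)^p$. The rate that the asymptotic approach of [16] reaches in the limit is therefore attained at finite strength, with no knowledge of the eigenvectors or of the individual eigenvalues.

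The construction has two stages. Section 2 shows that any prescribed rotation can be produced approximately, at polynomial cost, although the matrix $C$ in (3) is unknown. Section 3 combines finitely many such rotations in a recursion that halves the non-orthogonal part of the propagator at each level, while the strength stays fixed. Section 4 treats Problem B for $n\ge3$. It rules out periodic solutions when $\kappa>1$ and gives lower bounds on the strength.

## 2 Robust Approach to a Rotation

In this section $n\ge3$ and $\nu:=n\kappa$. Let $\mathcal C$ be the set of upper triangular matrices with positive diagonal and singular values in $[1,\sqrt\kappa]$. By the Cholesky factorization, each $D\in\mathcal D(1,\kappa)$ equals $-C^\top C$ for some $C\in\mathcal C$. We write $a\wedge b:=ab^\top-ba^\top$.

### 2.1 Pulses

A *pulse* $w$ is a step function on a bounded interval $[0,|w|)$ with values in $\{\pm e_1\wedge e_j:2\le j\le n\}$. The empty pulse is allowed. The product $ww'$ is the pulse that runs $w'$ first and then $w$. The *mirror image* $w^*$ runs the steps of $w$ in reverse order with opposite signs.

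Let $R_w(C)\in SO(n)$ be the propagator over $[0,|w|]$ of $\dot y=-Cw(\tau)C^\top y$. Then

$$R_{ww'}=R_wR_{w'},\qquad R_{w^*}=R_w^\top .$$

We want to make $R_w(C)$ nearly independent of $C$. Removing unknown parameters by Lie brackets is the method of ensemble control, developed by Li and Khaneja [14]; see also [1]. Here the parameter is a whole matrix, and we need polynomial bounds. The following definition keeps track of the cost.

A function $K$ from $\mathcal C$ to the skew-symmetric matrices has *order* $p\ge1$ if $\sup_C\|K(C)\|\le\nu^p$ and if, for all real $r\ge\nu$ and $|t|\le r$, there is a pulse $w$ with

$$|w|\le r^p,\qquad \sup_{C\in\mathcal C}\|R_w(C)-e^{tK(C)}\|\le\frac1r .$$

A function $v:\mathcal C\to e_1^\perp$ has order $p$ if $e_1\wedge v$ does. Order $p$ implies every larger order, and a change of sign preserves the order.

### 2.2 Operations of polynomial cost

**Lemma 2** *For each $p\ge1$ there is $p'$, depending only on $p$, with the following properties.*

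1. *A sum of at most $n$ functions of order $p$ has order $p'$.*
2. *Let $K$ and $H$ have order $p$, and let $\varphi$ be a real function with $\int(1+|s|)|\varphi(s)|\,ds\le\nu^p$. Then $Z=\int\varphi(s)\,e^{sK}He^{-sK}\,ds$ has order $p'$.*

*Proof* For skew-symmetric matrices we have $\|e^{Z}-e^{Z'}\|\le\|Z-Z'\|$ and $\|e^{Z+Z'}-e^Ze^{Z'}\|\le\|Z\|\|Z'\|$. By telescoping, the second inequality gives the Lie-Trotter bound

$$\Big\|e^{t\sum_j Z_j}-\Big(\prod_j e^{tZ_j/q}\Big)^q\Big\|\le\frac{t^2}{q}\Big(\sum_j\|Z_j\|\Big)^2. \tag{5}$$

Fix $r\ge\nu$ and $|t|\le r$, and put $b=\lceil r^p\rceil$. Then $3\le b\le r^{p+1}$ and $|t|\le b$.

We begin with the second assertion. Restricting the integral to $|s|\le b^6$ changes $Z$ by at most $b^{-4}$. Divide this range into $2b^{14}$ intervals of length $b^{-8}$. Let $s_j$ be a point of the $j$-th interval, let $a_j$ be the integral of $\varphi$ over it, and set $Z_j=a_je^{s_jK}He^{-s_jK}$. The derivative of $e^{sK}He^{-sK}$ has norm at most $2b^2$, so

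$$\Big\|Z-\sum_jZ_j\Big\|\le b^{-4}+2b^{-5}\le2b^{-4},\qquad\sum_j\|Z_j\|\le b^2.$$

Apply (5) with $q=b^9$ and use

$$e^{tZ_j/q}=e^{s_jK}e^{(ta_j/q)H}e^{-s_jK}.$$

We find that $e^{tZ}$ lies within $3b^{-3}$ of a product of $6b^{23}$ exponentials of $K$ and $H$. Their times do not depend on $C$ and are at most $b^6$ in absolute value.

Replace each exponential by a pulse of accuracy $b^{-26}$ and length at most $b^{26p}$. All factors are orthogonal, so the errors add. The total error is at most $9b^{-3}\le1/r$, and the total length is at most $b^{26p+25}$. Since $\|Z\|\le\nu^{2p}$, we may take $p'=(p+1)(26p+25)$.

For the first assertion, let the $Z_j$ be the given summands. There are at most $b$ of them and $\sum_j\|Z_j\|\le b^2$. The same use of (5), followed by the same replacement, applies. □

For a skew-symmetric $K$, let $|K|=(K^\top K)^{1/2}$, and let $\Pi_K$ be the orthogonal projection onto $\ker K$. Negative powers of $|K|$ are understood to vanish on $\ker K$.

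**Lemma 3** *For each $p\ge1$ there is $p''$, depending only on $p$, such that the following holds for all $K$, $v$, $v'$ of order $p$.*

1. *The function $v\wedge v'$ has order $p''$.*
2. *Suppose that, for every $C$, we have $K(C)e_1=0$ and the nonzero singular values of $K(C)$ are at least $1$. Then $\Pi_Kv$, $|K|^{-1}Kv$, $|K|^{-1/2}v$ and $|K|^{-1}v$ have order $p''$.*

*Proof* Let $f\in C^3(\mathbb R)$ vanish outside $[-B,B]$ and satisfy $f(-\omega)=\overline{f(\omega)}$ and $|f|,|f'''|\le B$. By Fourier inversion, $f(\omega)=\int\varphi(s)e^{i\omega s}ds$ with $\varphi$ real and

$$|\varphi(s)|\le\frac{B^2}{\pi}\min(1,|s|^{-3}).$$

Hence $\int(1+|s|)|\varphi(s)|\,ds\le2B^2$. For every $f$ used below, $B$ can be taken to be an absolute constant times $\nu^p$. Lemma 2 then applies, with an order that depends only on $p$.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$.

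For the first assertion, the map $H\mapsto[e_1\wedge v,H]$ is skew-adjoint, with eigenvalues $i\omega$ satisfying $|\omega|\le2\nu^p$. With $f(\omega)=i\omega\,\chi(\omega/(4\nu^p))$, the integral in Lemma 2 for the pair $e_1\wedge v$, $e_1\wedge v'$ therefore equals

$$[e_1\wedge v,\,e_1\wedge v']=-v\wedge v'.$$

For the second assertion, $Ke_1=0$ gives

$$\int\varphi(s)\,e^{sK}(e_1\wedge v)e^{-sK}\,ds=e_1\wedge\int\varphi(s)\,e^{sK}v\,ds .$$

The last integral multiplies the component of $v$ in the $i\omega$-eigenspace of $K$ by $f(\omega)$. Only $\omega=0$ and $1\le|\omega|\le\nu^p$ occur. The choice $f=\chi$ yields $\Pi_Kv$. The other three functions are obtained from

$$f(\omega)=f_0(\omega)\,(1-\chi(\omega))\,\chi(\omega/(2\nu^p)),$$

with $f_0(\omega)=i\operatorname{sgn}\omega$, $|\omega|^{-1/2}$ and $|\omega|^{-1}$, respectively. □

### 2.3 Removing the unknown factor

These operations suffice to orthonormalize the columns of $C$ without knowing them. Each column is treated directly, so the number of nested operations does not grow with $n$.

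**Theorem 1** *There is an absolute constant $p_0$ with the following property. For all $n\ge3$, $\kappa\ge1$, $g\in SO(n)$ and $0<\delta\le1$, there is a pulse $w$ such that*

$$|w|\le(n\kappa/\delta)^{p_0},\qquad\sup_{C\in\mathcal C}\|R_w(C)-g\|\le\delta.$$

*Proof* Since $C=[c_{ij}]$ is upper triangular,

$$C(e_1\wedge e_j)C^\top=e_1\wedge v_j,\qquad v_j:=c_{11}(Ce_j-c_{1j}e_1),\qquad 2\le j\le n.$$

Constant pulses produce $e^{t\,e_1\wedge v_j}$ exactly, and $|v_j|\le\kappa$. Thus each $v_j$ has order $1$.

Consider a principal block of $C$ on consecutive indices. Its inverse is the corresponding block of $C^{-1}$, so its singular values lie in $[1,\sqrt\kappa]$. Let $V$ be the upper triangular matrix with columns $v_2,\dots,v_n$, with rows and columns indexed by $2,\dots,n$. It follows that the principal blocks of $V$ on consecutive indices have singular values in $[1,\kappa]$. In particular, its diagonal entries $d_j$ are at least $1$.

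Fix an even $j$ with $2\le j\le n$, and put

$$K_j=v_2\wedge v_3+v_4\wedge v_5+\dots+v_{j-2}\wedge v_{j-1},\qquad K_2=0.$$

On $\operatorname{span}(e_2,\dots,e_{j-1})$ this matrix equals $V_0JV_0^\top$, where $V_0$ is a leading block of $V$ and $J$ is orthogonal. On the orthogonal complement it vanishes. Hence $K_j$ satisfies the hypothesis of Lemma 3(2), and $\Pi_{K_j}$ deletes the coordinates $2,\dots,j-1$. We obtain

$$a:=\Pi_{K_j}v_j=d_je_j .$$

If $j<n$, we continue with

$$a':=\Pi_{K_j}v_{j+1}\in d_{j+1}e_{j+1}+\mathbb Re_j,\qquad K:=a\wedge a'=d_jd_{j+1}\,e_j\wedge e_{j+1},$$

$$a'':=-|K|^{-1}Ka=d_je_{j+1},\qquad K':=a\wedge a''=d_j^2\,e_j\wedge e_{j+1},$$

and arrive at

$$|K'|^{-1/2}a=e_j,\qquad |K'|^{-1/2}a''=e_{j+1}.$$

If $j=n$, then $n\ge4$ and $e_2$ is available from the case $j=2$. We then use $|a\wedge e_2|^{-1}a=e_n$.

Each of the constant functions $e_2,\dots,e_n$ has now been reached from the $v_j$ by nested applications of Lemmas 2 and 3, and the depth of nesting is bounded by an absolute constant. After one more use of Lemma 3(1), every constant function $e_i\wedge e_k$ has order $p_1$, for some absolute constant $p_1$.

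Finally, $g$ is a product of at most $n^2$ Givens rotations $\exp(\theta\,e_i\wedge e_k)$ with $|\theta|\le\pi$. Approximate each of them using $r=n^2\nu/\delta$. The total error is at most $\delta$, and the total length is at most $n^2r^{p_1}\le(\nu/\delta)^{3p_1+2}$. □

## 3 Attainability of the Optimum

We can now state the main result.

**Theorem 2** *There is an absolute constant $p$ with the following property. Let $n\ge2$, $\kappa\ge1$ and $\Lambda=(n\kappa)^p$. There is a piecewise constant function*

$$\Sigma:[0,\infty)\to\{\pm e_1\wedge e_j:2\le j\le n\},$$

*depending only on $n$ and $\kappa$, such that for every $m>0$ and every $\alpha\ge\Lambda$ the Ornstein-Uhlenbeck process (2) with $S(t)=\alpha\Sigma(\alpha mt)$ satisfies*

$$e^{(t-s)\operatorname{trace}(D)/n}\ \le\ \varrho_D(s,t)\ \le\ e^{\Lambda/\alpha}\,e^{(t-s)\operatorname{trace}(D)/n} \tag{6}$$

*for all $D\in\mathcal D(m,\kappa)$ and all $0\le s\le t$.*

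The left inequality is part of Lemma 1. For the right one, a change of time scale reduces the problem to $m=1$. Write $-D=C^\top C$ with $C\in\mathcal C$, and put

$$A:=-CC^\top-\gamma I .$$

This matrix is symmetric, has trace zero, and satisfies $\|A\|\le\kappa$. The matrix $\Psi(t,s):=e^{-\gamma(t-s)}\Phi(t,s)$ is the propagator of

$$\dot y=\big(A-\alpha\,C\,\Sigma(\alpha t)\,C^\top\big)y. \tag{7}$$

By Lemma 1, it suffices to find $\Sigma$ such that $\|\Psi(t,s)\|\le e^{\Lambda/\alpha}$.

### 3.1 A special case

For $n=2$, take the constant function $\Sigma=e_1\wedge e_2$. Then $\alpha C\Sigma C^\top=\omega\Sigma$ with $\omega=\alpha\det C\ge\alpha$. After a rotation of coordinates, which leaves $\Sigma$ unchanged, we have $A=a(e_1e_2^\top+e_2e_1^\top)$ with $0\le a\le\kappa$. Equation (7) becomes

$$\dot y_1=(a-\omega)y_2,\qquad\dot y_2=(a+\omega)y_1,$$

and it conserves $(\omega+a)y_1^2+(\omega-a)y_2^2$. For $\alpha\ge2\kappa$ it follows that

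$$\|\Psi(t,s)\|\le\Big(\frac{\omega+a}{\omega-a}\Big)^{1/2}\le e^{2\kappa/\alpha}.$$

This proves Theorem 2 for $n=2$, with any $p\ge1$. From now on $n\ge3$.

### 3.2 A conjugation identity

The usual averaging argument chooses rotations whose conjugations sum to zero on the traceless symmetric matrices. Our recursion needs the sum to be $-\frac12$ instead. The reason is that a pulse followed by its mirror image carries twice the error of the pulse.

**Lemma 4** *There are $g_1,\dots,g_N\in SO(n)$, with $N\le6n^4$, such that*

$$\sum_{j=1}^Ng_j^\top Eg_j=-\tfrac12E\qquad\text{for every symmetric }E\text{ with trace zero}. \tag{8}$$

*Proof* Let $\mathrm{Ad}_g$ denote the map $E\mapsto g^\top Eg$ on the traceless symmetric matrices.

Let $\Omega$ be block diagonal, with plane rotations through the angles $2\pi k/(n+1)$, $1\le k\le\lfloor n/2\rfloor$, and with a final entry $1$ if $n$ is odd. Its eigenvalues are distinct, and those of the $2\times2$ blocks are not real. The traceless symmetric matrix $\Delta=\sum_{k=0}^n\Omega^{-k}E\Omega^k$ commutes with $\Omega$. It is therefore scalar on each block, and hence diagonal.

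Let $G$ be a cyclic permutation matrix, with one sign changed if necessary so that $\det G=1$. Then

$$\sum_{l=0}^{n-1}G^{-l}\Delta G^l=\operatorname{trace}(\Delta)\,I=0 .$$

Thus the $n(n+1)$ maps $\mathrm{Ad}_{\Omega^kG^l}$ sum to zero, and one of them is the identity. Consequently, for each $g\in SO(n)$, the map $-\mathrm{Ad}_g$ is a sum of fewer than $n(n+1)$ conjugations by elements of $SO(n)$. It now suffices to write $-\frac12\mathrm{Id}$ as a signed sum of $6n(n-1)$ such conjugations.

Define

$$\mathcal B(\theta)=\sum_{i\ne j}\big(\mathrm{Ad}_{\exp(\theta\,e_i\wedge e_j)}-\mathrm{Id}\big),$$

a signed sum of $2n(n-1)$ conjugations. Each coordinate plane occurs with both angles $\pm\theta$, so the terms odd in $\theta$ cancel.

On a traceless diagonal matrix $E$, the plane $\{i,j\}$ adds $2\sin^2\theta\,(E_{jj}-E_{ii})$ to the $i$-th diagonal entry. Hence $\mathcal B(\theta)$ acts on these matrices as the scalar $-2n\sin^2\theta$.

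On $e_ke_l^\top+e_le_k^\top$ with $k\ne l$, each of the $2(n-2)$ planes that contain exactly one of $k,l$ contributes the factor $2\cos\theta-2$. The plane $\{k,l\}$ contributes $2\cos2\theta-2$. Hence $\mathcal B(\theta)$ acts on the off-diagonal matrices as the scalar

$$-4(n-2)(1-\cos\theta)-4\sin^2\theta=-2n\sin^2\theta-2(n-2)(1-\cos\theta)^2 .$$

In particular, $\mathcal B(\phi)-\mathcal B(\pi-\phi)$ vanishes on the diagonal matrices and equals $8(n-2)\cos\phi$ on the off-diagonal ones. Choose $\theta,\phi\in(0,\pi/2)$ with

$$\sin^2\theta=\frac1{4n},\qquad\cos\phi=\frac{(1-\cos\theta)^2}{4}.$$

Then $\mathcal B(\theta)+\mathcal B(\phi)-\mathcal B(\pi-\phi)=-\frac12\mathrm{Id}$. □

### 3.3 The recursive construction

Fix $C\in\mathcal C$ and $\alpha>0$. In the time variable $\tau=\alpha t$, running a pulse $w$ in (7) amounts to solving

$$\dot y=(A/\alpha-Cw(\tau)C^\top)y.$$

Let $M_w$ be the propagator of this equation over $[0,|w|]$. Because $A$ is symmetric and traceless,

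$$M_{ww'}=M_wM_{w'},\qquad M_{w^*}=M_w^\top,\qquad\det M_w=1. \tag{9}$$

In the polar decomposition $M_w=Qe^{E}$, we thus have $Q\in SO(n)$ and $E$ symmetric with trace zero. Also $M_{w^*w}=e^{2E}$ exactly.

Given pulses $u_1,\dots,u_N$, define

$$\langle w\rangle:=(u_1^*wu_1)(u_2^*wu_2)\cdots(u_N^*wu_N),\qquad z:=(u_1^*u_1)\cdots(u_N^*u_N).$$

The next generation of pulses is

$$u_i':=u_i\,\langle\,u_i^*u_i\,z\,z\,\rangle,\qquad i=1,\dots,N. \tag{10}$$

Each $u_i'$ is a product of

$$L:=1+N(4N+4)=(2N+1)^2$$

pulses taken from the $u_j$ and $u_j^*$. The rule (10) involves neither $C$ nor $\alpha$.

The idea of concatenating pulses so that each level corrects the previous one comes from dynamical decoupling [11,12]. The use of a gate followed by its inverse to reproduce its error is taken from [12]. Related recursions for imperfect gates appear in [5,6]. The key property of (10) is that it contracts the errors of all the pulses it uses, although their rotations are known only approximately.

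**Lemma 5** *Write $M_{u_i}=Q_ie^{E_i}$ and $M_{u_i'}=Q_i'e^{E_i'}$. Suppose that, for all $i$,*

$$\|Q_i-g_i\|\le\frac1{20L},\qquad\|E_i\|\le\varepsilon\le\frac1{10L^2}.$$

*Then $\|E_i'\|\le\varepsilon/2$ and $\|Q_i'-Q_i\|\le\varepsilon/2$ for all $i$.*

*Proof* Put $F=2\sum_jE_j$ and $\mathcal T(E)=\sum_jQ_j^\top EQ_j$. By (9),

$$M_z=e^{2E_1}\cdots e^{2E_N}.$$

Hence the propagator $Y_i$ of $u_i^*u_izz$ is a product of $4N+2$ factors of the form $e^{E_j}$, whose exponents sum to $2(E_i+F)$. Moreover,

$$Q_i^\top M_{u_i'}=e^{E_i}\prod_{j=1}^N e^{E_j}\,(Q_j^\top Y_iQ_j)\,e^{E_j}.$$

The right side is a product of $L$ exponentials of matrices of norm at most $\varepsilon$. Their exponents sum to

$$E_i+F+2\mathcal T(E_i+F)=(\mathrm{Id}+2\mathcal T)(E_i+F).$$

For traceless symmetric $E$, the identity (8) gives

$$\|(\mathrm{Id}+2\mathcal T)E\|=2\Big\|\sum_j(Q_j^\top EQ_j-g_j^\top Eg_j)\Big\|\le\frac{4N}{20L}\|E\|.$$

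Since $\|E_i+F\|\le(2N+1)\varepsilon$ and $4N(2N+1)\le2L$, the sum of the exponents has norm at most $\varepsilon/10$. The terms of degree two and higher in the product have total norm at most

$$e^{L\varepsilon}-1-L\varepsilon\le L^2\varepsilon^2\le\varepsilon/10.$$

Therefore $\|M_{u_i'}-Q_i\|\le\varepsilon/5$, and the singular values of $M_{u_i'}$ lie within $\varepsilon/5$ of $1$. It follows that

$$\|E_i'\|\le-\log(1-\varepsilon/5)\le\varepsilon/2,\qquad\|Q_i'-M_{u_i'}\|\le\varepsilon/5.$$

The triangle inequality gives $\|Q_i'-Q_i\|\le2\varepsilon/5$. □

*Proof of Theorem 2 for $n\ge3$* We first define $\Sigma$. Put $\delta=1/(40L)$. By Theorem 1, there are pulses $u_1^{(0)},\dots,u_N^{(0)}$, of length at most $\ell:=(40Ln\kappa)^{p_0}$, with

$$\|R_{u_i^{(0)}}(C)-g_i\|\le\delta\qquad\text{for all }C\in\mathcal C.$$

They are not all empty, because (8) prevents all the $g_i$ from being within $\delta$ of $I$. Let $u_i^{(k)}$ be the result of applying (10) $k$ times.

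The rightmost factor of $u_N^{(k+1)}$, which is the one run first, is $u_N^{(k)}$. Also, $u_N^{(k+1)}$ contains each $u_j^{(k)}$ at least twice. The pulses $u_N^{(k)}$ therefore extend one another, and their lengths tend to infinity. Let $\Sigma$ be their common extension to $[0,\infty)$. It depends only on $n$ and $\kappa$. It has finitely many jumps in each bounded interval.

Since $L\le169n^8$, there is an absolute constant $p\ge 1$ such that

$$\Lambda:=(n\kappa)^p\ge200L^2\kappa\ell .$$

Fix $\alpha\ge\Lambda$ and $C\in\mathcal C$, and put $\beta:=\kappa\ell/\alpha\le1/(200L^2)$. For an invertible matrix $M$, let

$$h(M):=\max\{\log\|M\|,\ \log\|M^{-1}\|\}.$$

This function is subadditive under products and invariant under transposition and inversion. Moreover, $h(Qe^E)=\|E\|$.

Next we estimate the complete pulses. Write $M_{u_i^{(k)}}=Q_i^{(k)}e^{E_i^{(k)}}$. For any pulse $w$ with $|w|\le\ell$, the matrix $R_w^\top M_w$ is the propagator of a linear equation whose coefficient has norm at most $\kappa/\alpha$. Hence

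$$h(M_w)\le\beta,\qquad\|M_w-R_w\|\le e^\beta-1\le2\beta. \tag{11}$$

The first inequality also shows that $M_w$ is within $2\beta$ of its orthogonal polar factor. Thus $\|E_i^{(0)}\|\le\beta$ and $\|Q_i^{(0)}-g_i\|\le\delta+4\beta$.

We have $\delta+5\beta\le1/(20L)$ and $\beta\le1/(10L^2)$. Lemma 5 therefore applies inductively and gives, for all $k\ge0$,

$$\|E_i^{(k)}\|\le2^{-k}\beta,\qquad\|Q_i^{(k)}-g_i\|\le\delta+(5-2^{-k})\beta. \tag{12}$$

It remains to control intermediate times. Let $h_k$ be the supremum of $h(M_w)$ over all initial segments $w$ of the pulses $u_i^{(k)}$ and of their mirror images. By (11), $h_0\le\beta$.

An initial segment at level $k+1$ consists of fewer than $L$ complete pulses of level $k$, possibly mirrored, followed by an initial segment of one more. By (9) and (12),

$$h_{k+1}\le h_k+L\,2^{-k}\beta .$$

Hence $h_k\le(2L+1)\beta\le3L\beta$ for every $k$.

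Every initial segment of $\Sigma$ is an initial segment of some $u_N^{(k)}$. So $h(\Psi(t,0))\le3L\beta$ for all $t\ge 0$, and

$$\log\|\Psi(t,s)\|\le h\big(\Psi(t,0)\Psi(s,0)^{-1}\big)\le6L\beta\le\Lambda/\alpha .$$

This proves (6). □

If the strength is allowed to grow, however slowly, even the spectral bounds become unnecessary.

**Corollary 1** *Let $n\ge2$, and let $\vartheta:[0,\infty)\to[0,\infty)$ be nondecreasing and unbounded. There is a piecewise constant skew-symmetric function $S$, with $\|S(t)\|\le\vartheta(t)$, such that every negative definite $D$ has a finite constant $c(D)$ for which*

$$\varrho_D(s,t)\le c(D)\,e^{(t-s)\operatorname{trace}(D)/n}\qquad\text{for all }0\le s\le t .$$

*Proof* For $k\ge1$, let $S_k$ be the perturbation of Theorem 2 with $m=1/k$, $\kappa=k^2$ and strength $\alpha_k=2^k(nk^2)^p$. Choose increasing times $t_k\to\infty$ with $\vartheta(t_k)\ge\alpha_k$. Put $S=0$ on $[0,t_1)$ and $S=S_k$ on $[t_k,t_{k+1})$.

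A given $D$ belongs to $\mathcal D(1/k,k^2)$ for all $k$ from some $k_0$ on. Use $\|\Phi\|\le1$ before time $t_{k_0}$, and use (6) on each later interval. Since $\sum_k2^{-k}=1$, we may take $c(D)=\exp(|\gamma|t_{k_0}+1)$. □

### 3.4 A comparison

Theorem 2 differs from the earlier results in three respects.

First, the exact constructions in [3,8,13,16,17] produce a different perturbation for each $D$. Here one perturbation serves all of $\mathcal D(m,\kappa)$, and the multiplicative constant can still be brought arbitrarily close to $1$. The price is dependence on time.

Second, the asymptotic results in [2,7,16] approach the optimal rate as the strength grows. In (6) the rate is already exact at $\alpha=\Lambda$, and further strength only improves the constant.

Third, the concatenation in [12] is designed for a quantum bath, and at a fixed control speed its error bound is smallest at a finite level. In our setting, (12) holds at all levels for one fixed $\alpha$. The resulting summability is what keeps the constant in (6) bounded for all time.

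## 4 Limits of Universality

We turn to Problem B.

### 4.1 Periodic perturbations

For $n\ge3$, the function $\Sigma$ is defined by an infinite recursion. When $\kappa>1$, the set $\mathcal D(m,\kappa)$ has positive measure, and the next theorem shows that no constant or periodic function can take its place.

**Theorem 3** *Let $n\ge3$, and let $S$ be a bounded, measurable, periodic skew-symmetric function. Then, for all negative definite $D$ outside a closed set of Lebesgue measure zero,*

$$\lim_{t\to\infty}\frac1t\log\varrho_D(0,t)>\frac{\operatorname{trace}(D)}{n}.$$

*Proof* Let $T>0$ be a period. For any real symmetric $D$, let $\widehat M(D)$ be $e^{-\gamma T}$ times the propagator over $[0,T]$ of $\dot x=(I+S(t))Dx$. This matrix has determinant $1$ and is real-analytic in $D$. Hence

$$\psi(D):=\operatorname{trace}\widehat M(D)-\operatorname{trace}\widehat M(D)^{-1}$$

is real-analytic on the space of all symmetric matrices.

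For negative definite $D$, the equation for $x$ is conjugate to (3). By Lemma 1, the limit in the theorem equals $\gamma$ plus $T^{-1}$ times the logarithm of the spectral radius of $\widehat M(D)$. If it equals $\gamma$, all eigenvalues of $\widehat M(D)$ lie on the unit circle. Their reciprocals are then their complex conjugates, and so $\psi(D)=0$.

It suffices to show that $\psi$ is not identically zero. Take $D=-(n/T)e_1e_1^\top$. Then $\dot x_1=-(n/T)x_1$, and every vector in $e_1^\perp$ is a constant solution. The eigenvalues of $\widehat M(D)$ are therefore $e^{1-n}$ and, with multiplicity $n-1$, the number $e$. Thus

$$\psi(D)=2\big[(n-1)\sinh1-\sinh(n-1)\big],$$

which is negative for $n\ge3$. □

### 4.2 The necessary strength

**Theorem 4** *Let $n\ge3$ and $\kappa>1$. Suppose that a measurable skew-symmetric function $S$ with $\sup_t\|S(t)\|\le\alpha$ satisfies (4). Then*

$$\alpha>\frac{\kappa-1}{2\sqrt\kappa}\qquad\text{and}\qquad(1+\alpha)\log c\ \ge\ \frac14\Big\lfloor\frac n2\Big\rfloor\Big(1-\frac1\kappa\Big).$$

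*Proof* We may assume $m=1$. For $P=-D$, we use (3) with $C=P^{1/2}$ and $y(0)=e_1$.

Suppose that $2\alpha\sqrt\kappa\le\kappa-1$. Take $P=\operatorname{diag}(1,\kappa,\dots,\kappa)$, write $y=(y_1,\tilde y)$, and put $q=y_1^2-|\tilde y|^2$. The first row of $CSC$ has norm at most $\alpha\sqrt\kappa$. So, almost everywhere,

$$\tfrac12\dot q\ \ge\ -y_1^2+\kappa|\tilde y|^2-2\alpha\sqrt\kappa\,|y_1||\tilde y|\ \ge\ -\tfrac{1+\kappa}{2}\,q .$$

Hence $|y(t)|^2\ge q(t)\ge e^{-(1+\kappa)t}$. This contradicts (4), because

$$-\gamma=\frac{1+(n-1)\kappa}{n}>\frac{1+\kappa}2 .$$

For the second inequality, put $k=\lfloor n/2\rfloor$ and $T=k/(\kappa(1+\alpha))$. Let $\mathcal P$ be the compact convex set of symmetric matrices $P$ with $I\le P\le\kappa I$. For $P\in\mathcal P$, let $\hat y=y/|y|$ and

$$Z(P):=\frac In-\frac1T\int_0^T\hat y\hat y^\top dt .$$

This matrix has trace zero and is continuous in $P$. Since $\frac{d}{dt}\log|y|=-\langle\hat y,P\hat y\rangle$, the hypothesis (4) gives

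$$T\operatorname{trace}(PZ(P))=\log|y(T)|-\gamma T\le\log c. \tag{13}$$

Assign to each $P$ the set of maximizers of $P'\mapsto\operatorname{trace}(P'Z(P))$ over $\mathcal P$. This correspondence has a closed graph and nonempty convex values. By Kakutani's fixed point theorem, some $P$ is one of its own maximizers. Fix such a $P$.

The curve $\hat y$ has speed at most $\kappa(1+\alpha)$. Divide $[0,T]$ into $k$ equal intervals, and let $\Pi$ be the projection onto the orthogonal complement of the values of $\hat y$ at their midpoints. Then $\operatorname{rank}\Pi\ge n/2$, and $|\Pi\hat y|\le\frac12$ on $[0,T]$. Comparing $P$ with $P'=I+(\kappa-1)\Pi$, we obtain

$$\operatorname{trace}(PZ(P))\ge(\kappa-1)\operatorname{trace}(\Pi Z(P))\ge(\kappa-1)\big(\tfrac12-\tfrac14\big).$$

Together with (13), this is the second inequality. □

For $n\ge3$, the first inequality shows that no bounded perturbation attains the optimal rate for all negative definite $D$ with constants that are uniform on each class $\mathcal D(m,\kappa)$. The second shows that, for fixed $n\ge3$ and $\kappa>1$, the order $1/\alpha$ in the exponent of (6) cannot be improved.

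## 5 Conclusion

The optimal rate of Gaussian diffusion acceleration can be attained without knowing the covariance matrix. Two bounds on its spectrum determine a bounded, time-dependent perturbation that is exactly optimal for every Gaussian equilibrium compatible with them. This meets at once the two requirements, universality and exact attainment, that were treated separately in [16].

For $n\ge3$ and $\kappa>1$, such a perturbation cannot be periodic. For $c>1$, the infimum $\alpha_*$ of the strengths that permit the multiplicative constant $c$ satisfies

$$\max\Big\{\frac{\kappa-1}{2\sqrt\kappa},\ \frac{\lfloor n/2\rfloor(1-1/\kappa)}{4\log c}-1\Big\}\ \le\ \alpha_*\ \le\ (n\kappa)^p\max\Big\{1,\frac1{\log c}\Big\}.$$

The exponent $p$ given by our proof is very large, and the true exponents of $n$ and $\kappa$ remain open. All results concern the diffusion in continuous time. We make no claim about the cost of discretizing it.
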